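# Convex Curvature Regularization Is Rate-Optimal for Boundary Detection in Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an object region from noisy, unannotated pixel intensities. Kim and Ohn (2026) attain the minimax rate up to a logarithm with a hinge loss, but their guarantee concerns the global minimizer of a nonconvex neural network objective. We prove that convex optimization suffices, by replacing the network with the convex relaxation of a penalty on boundary curves. Such relaxations are not exact, because they admit fractional superpositions of curves that overlap and cancel. Our main inequality shows that a length term of order $\sqrt{\log n/n}$ makes this statistically harmless. Three results follow for regions without thin parts. For each $k$, one linear program of polynomial size attains the minimax rate $n^{-\beta/(\beta+1)}$, with no logarithm, simultaneously for all piecewise $C^\beta$ boundaries with $1<\beta\le k+1$. The standard convex relaxation of Euler's elastica attains the minimax rate for $2\le\beta\le4$, and reaches $n^{-4/5}$ with weights that do not depend on $n$. The relaxed total absolute curvature attains $n^{-2/3}$ in the presence of corners.

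## 1 Introduction

Locating the outline of an object in a noisy image is a basic task of image analysis. In its statistical form, one observes i.i.d. pairs $(X_i,Y_i)$, $i\le n$. The location $X_i$ has law $Q$ on $\Omega=[0,1]^2$. The intensity $Y_i$ has distribution function $F_{\rm in}$ if $X_i$ lies in an unknown region $\Gamma_\star$, and $F_{\rm out}$ otherwise. When the boundary has smoothness $\beta$, the minimax rate for the area of the symmetric difference is $n^{-\beta/(\beta+1)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995).

Syring and Martin (2020) showed that a thresholded misclassification loss nearly attains this rate without a model for the intensities. Kim and Ohn (2026) sought a version that is easy to optimize. They introduced a weighted hinge loss and proved that its minimizer over deep networks has error $O(n^{-\beta/(\beta+1)}\log n)$ for piecewise smooth boundaries. Their objective is continuous but nonconvex, so the theorem need not apply to the function that an optimizer returns. The network width also depends on $\beta$.

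The hinge loss has a further useful property: on functions with values in $[-1,1]$ it is affine. Thus the only obstacle to convexity is the way in which smoothness of the boundary is imposed. This leads to the following question.

> *Can a convex penalty exploit boundary smoothness of any order, for regions of unknown topology, without loss in the rate?*

The usual convex penalty is boundary length, which cannot beat $n^{-2/3}$ even for discs (Proposition 2). Penalties on curvature have convex relaxations, in which the gradient of the unknown function is a superposition of oriented curves. However, these curves may cancel, so a function close to the truth can be assembled from curves that are all far from it. The usual localized analysis of empirical risk minimization then fails.

We show that a small length term controls all such cancellation (Theorem 1), and obtain the following rates.

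| Convex penalty | Boundary | Error | Result |
|---|---|---|---|
| Differences of order $k+1$ along curves | piecewise $C^\beta$, unknown $\beta\in(1,k+1]$ | $n^{-\beta/(\beta+1)}$ | Theorem 2 |
| The same program | polygon | $\log n/n$ | Theorem 2 |
| Relaxed elastica | $C^\beta$, $2\le\beta\le4$ | $n^{-\beta/(\beta+1)}$ | Theorem 3 |
| Relaxed absolute curvature | finite total curvature | $n^{-2/3}$ | Theorem 4 |

The bounds hold for every approximate minimizer, with the optimization error added. The regions may have several components and holes, but no cusps or thin strips. The elastica penalizes two derivatives of the boundary and yet exploits four. This requires a second argument, a calibration of the relaxed energy.

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their scope. Appendix A contains the proofs.

### 1.1 Related work

**Statistical boundary estimation.** Besides the works above, Li and Ghosal (2017) give nearly optimal Bayesian procedures. Combinatorial search within the cells of a partition gives estimators that are optimal up to logarithms (Korostelev and Tsybakov, 1993; Donoho, 1999; Scott and Nowak, 2006). These methods work with genuine sets, so cancellation does not arise.

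**Length penalties.** Chan, Esedoḡlu and Nikolova (2006) showed that the convex relaxation of length-penalized two-phase segmentation is exact. For total variation denoising, Hütter and Rigollet (2016) obtain the rate $n^{-1/2}$ on cartoon images, and Zhang (2026) obtains $n^{-3/4}$ on axis-parallel rectangles, both up to logarithms.

**Curvature penalties.** Mumford (1994) proposed the elastica as a model for contours. Convex relaxations of curvature energies were developed by Schoenemann et al. (2012), Bredies, Pock and Wirth (2013, 2015) and Chambolle and Pock (2019). We use the functional of the last paper, which proves that it agrees with the original energy on smooth shapes and discusses cases where the relaxation fails. To our knowledge, no statistical convergence rate was known for these relaxations.

**Techniques.** Like Chambolle and Pock, we use the decomposition theorem of Smirnov (1994). Measuring length by counting crossed segments is Crofton's formula, which Boykov and Kolmogorov (2003) used for graph cuts. Coding each polynomial piece relative to its neighbor goes back to Kolmogorov and Tikhomirov (1959); see also Chandrasekaran et al. (2009). Our calibration uses a Cahn–Hoffman field and is in the spirit of the relative energy method of Fischer et al. (2020).

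### 1.2 Notation

Lebesgue measure is $\lambda$, and $\|\cdot\|_1$ is the $L^1(\mathbb R^2)$ norm. We write $\|\mu\|$ for the total mass of a measure, $Du$ for a distributional gradient, and $\operatorname{Per}$ for perimeter. For $p\in\mathbb R^2$, put $p^\perp=(-p_2,p_1)$. The Hölder space $C^\beta$ is $C^{\beta-1,1}$ when $\beta$ is an integer. We set $u_\star=\mathbf 1_{\Gamma_\star}$ and $g_\star=2u_\star-1$. Constants $C$ may change between lines and depend only on the fixed parameters of the statement concerned.

## 2 Methodology

### 2.1 The hinge loss as an affine functional

Fix a threshold $\xi$ and a weight $\kappa\in(0,1)$, and put $W_i=\kappa-\mathbf 1(Y_i\le\xi)$. With class weights $\kappa$ and $1-\kappa$, the loss of Kim and Ohn at a function $g$ with $|g|\le1$ is
$$|W_i|\,\{1-\operatorname{sgn}(W_i)g(X_i)\}_+=|W_i|-W_i\,g(X_i).$$

**Assumption 1 (Data).** The density of $Q$ on $\Omega$ lies in $[1/A,A]$, and $g_\star(X_i)\,\mathsf E[W_i\mid X_i]\ge\gamma$ for some $\gamma>0$.

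In the two-distribution model, the second condition is the separation condition $F_{\rm in}(\xi)<\kappa<F_{\rm out}(\xi)$ of Kim and Ohn. Our upper bounds use only Assumption 1, so the intensity law may also vary within each region.

We write $g=2u-1$. Let $\mathcal U$ be the set of measurable $u:\mathbb R^2\to[0,1]$ that vanish off $\Omega$. To give meaning to point values, let $\bar u(x)$ be the average of $u$ over the disc of radius $1/n$ about $x$. For a convex penalty $\mathcal P$, the objective is
$$\mathcal J(u)=-\frac1n\sum_{i=1}^nW_i\,\bar u(X_i)+\mathcal P(u),\qquad u\in\mathcal U. \tag{2.1}$$

### 2.2 Relaxed curvature penalties

For an angle $\theta\in S^1$, put $T=(\cos\theta,\sin\theta)$ and $N=T^\perp$. A *lifting* of $u$ is a pair of finite measures on $\Omega\times S^1$, with $\mu\ge0$ and $\omega$ signed, such that
$$\int T\cdot\nabla_x\Phi\,d\mu+\int\partial_\theta\Phi\,d\omega=0,\qquad \int z(x)\cdot N\,d\mu=-\int u\operatorname{div}z \tag{2.2}$$
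for all smooth functions $\Phi(x,\theta)$ and vector fields $z(x)$. For the indicator of a smooth region, one lifting takes $\mu$ to be arclength along the boundary, placed at the tangent angle, and $\omega=K\mu$, where $K$ is the curvature.

The relaxed *total absolute curvature* and the relaxed *elastica* are
$$\mathcal P_{\rm ac}(u)=\inf\{\alpha\|\mu\|+\rho\|\omega\|\},\qquad \mathcal P_{\rm el}(u)=\inf\int(\alpha+\rho K^2)\,d\mu .$$
Both infima run over liftings of $u$, and the second requires $\omega=K\mu$ for some function $K$. These are the convex functionals of Chambolle and Pock (2019), with $u$ extended by zero.

### 2.3 A penalty of arbitrary order

An *arc* is a 1-Lipschitz curve $a:[0,1]\to\mathbb R^2$ such that $\dot a\cdot e\ge|\dot a|/2$ almost everywhere for some unit vector $e$. Its image is a graph in the direction $e$. A finite measure $\pi\geq0$ on arcs in $\Omega$ *represents* $u$ if
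$$\int z\cdot dDu=\int\!\!\int_0^1z(a(t))\cdot\dot a(t)^\perp\,dt\,d\pi(a)$$
for every continuous vector field $z$. We put $\operatorname{Len}(\pi)=\int\operatorname{len}(a)\,d\pi(a)$. Because of cancellation, this may be much larger than $\|Du\|$.

For a constant $C_0=C_0(A,\gamma)\ge1$ chosen in Theorem 1, set
$$\varepsilon=C_0\sqrt{\frac{\log n}n},\qquad \alpha_n=\frac{8\gamma}{27\pi A}\,\varepsilon. \tag{2.3}$$

Fix a degree $k\ge1$. Take an integer $2\le m\le1/\varepsilon$ and nodes $P_0,\dots,P_{km}\in n^{-1}\mathbb Z^2$. Let $a$ be the curve with $a(i/(km))=P_i$ that is polynomial of degree at most $k$ on each interval $[(j-1)/m,j/m]$. The dictionary $\mathcal D_k$ consists of those curves of this form that are arcs in $\Omega$ with $e$ parallel to a coordinate axis. With $\Delta$ denoting the forward difference, put
$$\operatorname{pen}(a)=\frac{m+\log n}n+\frac1m\sum_i|\Delta^{k+1}P_i|,$$
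$$\mathcal P_k(u)=\inf\Big\{\alpha_n\operatorname{Len}(\pi)+C_2\int\operatorname{pen}\,d\pi:\ \pi\text{ is a measure on }\mathcal D_k\text{ representing }u\Big\},$$
where $C_2$ is chosen in Theorem 2. The dictionary is exponentially large, but the program is not.

**Proposition 1 (Linear program).** *Minimizing (2.1) with $\mathcal P=\mathcal P_k$ is a linear program with $n^{O(k)}$ variables and constraints.*

### 2.4 Summary of algorithm

1. Compute the scores $W_i$.
2. Find an *$\eta$-minimizer*, that is, $\hat u\in\mathcal U$ with $\mathcal J(\hat u)\le\inf\mathcal J+\eta$, where $0\le\eta\le1$.
3. Return $\widehat\Gamma=\{\hat u\ge1/2\}$.

The function $\hat u$ need not be binary. In all cases, $\lambda(\widehat\Gamma\triangle\Gamma_\star)\le2\|\hat u-u_\star\|_1$.

## 3 Theory

### 3.1 Object regions

**Assumption 2 (No thin parts).** The region $\Gamma_\star\subset[1/r,1-1/r]^2$ is the closure of an open set. Its boundary is a disjoint union of Jordan curves, each of length at least $1/r$, with total length at most $r$. Any two boundary points at distance $t\le1/r$ are joined by a piece of boundary of length at most $rt$.

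This allows holes and corners, including re-entrant ones. We orient the boundary with $\Gamma_\star$ on its left. Write $\langle\cdot\rangle$ for the average over $v$ in the disc $|v|<\varepsilon$. The quantity
$$\Theta=\int\Big\langle\big(\#(\partial\Gamma_\star\cap[x-v,x+v])-1\big)_+\Big\rangle\,dx$$
measures how often a short segment meets the boundary more than once. It is negligible for the classes below (Lemma 3).

### 3.2 The relaxation inequality

Let $a$ be an arc, and let $J_j=[(j-1)/m,(j+1)/m]$ for $1\le j<m$. Let $d_j(a,m)$ be the uniform distance on $J_j$ from $a$ to the polynomial curves of degree at most $k$. The *complexity* of $a$ is
$$\Lambda(a)=\min_{2\le m\le1/\varepsilon}\Big\{\frac{m+\log n}n+\frac1m\sum_{j<m}d_j(a,m)\Big\}.$$
Half the excess empirical hinge risk of $u$ is
$$\widehat{\mathcal E}(u)=\frac1n\sum_iW_i\{u_\star(X_i)-\bar u(X_i)\}.$$

**Theorem 1 (Relaxation inequality).** *Under Assumptions 1 and 2, there are constants $C_0(A,\gamma)$ and $C_1(A,\gamma,k)$ with the following property. For large $n$, with probability at least $1-3n^{-2}$, every $u\in\mathcal U$ and every $\pi$ representing $u$ satisfy*
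$$\frac\gamma{2A}\|u-u_\star\|_1\le\widehat{\mathcal E}(u)+\alpha_n\{\operatorname{Len}(\pi)-\operatorname{Per}(\Gamma_\star)\}+C_1\Big\{\int\Lambda\,d\pi+\Theta+\frac{\log n}n\Big\}. \tag{3.1}$$

Two features matter. The right side is affine in $(u,\pi)$, so a superposition pays only the weighted sum of the complexities of its arcs. Also, $\alpha_n$ multiplies only the *excess* length. A term $\alpha_n\operatorname{Per}(\Gamma_\star)$ in the final bound would limit the rate to about $n^{-1/2}$.

The proof compares each point with nearby points on the same side of the boundary. The noise that an arc can fit is then governed by the short same-side segments that it crosses. The length of $\pi$ bounds the total number of crossings. If $u$ is close to $u_\star$, an amount corresponding to $\operatorname{Per}(\Gamma_\star)$ must be spent on segments joining opposite sides. Only the remainder can fit noise.

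### 3.3 Convergence rates

We say that a penalty *attains the rate* $\psi_n$ if, for all $n\ge n_0$, with probability at least $1-1/n$, every $\eta$-minimizer satisfies
$$\lambda(\widehat\Gamma\triangle\Gamma_\star)\le C(\psi_n+\eta).$$
The constants $C$ and $n_0$ are uniform over all regions and distributions that satisfy the stated assumptions. Since the error is at most one, our bounds also hold in expectation.

**Theorem 2 (Every order of smoothness).** *Let Assumptions 1 and 2 hold, and let $C_2=C_2(A,\gamma,k)$ be sufficiently large. Suppose that $\partial\Gamma_\star$ can be cut into pieces of length at least $1/r$ whose arclength parametrizations have $C^\beta$ norm at most $r$, where $1<\beta\le k+1$. Then $\mathcal P_k$ attains the rate $n^{-\beta/(\beta+1)}$. If the pieces are straight, it attains the rate $\log n/n$.*

The program does not depend on $\beta$, $r$, the number of corners or the topology.

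**Theorem 3 (Elastica).** *Let Assumptions 1 and 2 hold, and let $2\le\beta\le4$. Suppose that $\Gamma_\star=\{\varphi\ge0\}$, where $\|\varphi\|_{C^\beta(\mathbb R^2)}\le r$ and $|\varphi|+|\nabla\varphi|\ge1/r$. There is $c=c(A,\gamma,r,\beta)>0$ such that, for fixed $0<\alpha\le c$ and $0<\rho_0\le c\alpha$, the penalty $\mathcal P_{\rm el}$ with*
$$\rho=\rho_0\,n^{-(4-\beta)/(\beta+1)}$$
*attains the rate $n^{-\beta/(\beta+1)}$. In particular, constant weights give the rate $n^{-4/5}$ for $C^4$ boundaries.*

**Theorem 4 (Total absolute curvature).** *Let Assumptions 1 and 2 hold. Suppose that the total absolute curvature of $\partial\Gamma_\star$, including turning angles at corners, is at most $r$. If $C_3=C_3(A,\gamma)$ is sufficiently large, then $\mathcal P_{\rm ac}$ with $\rho=C_3n^{-2/3}$ and $\alpha=\alpha_n+\rho$ attains the rate $n^{-2/3}$.*

For large $r$, the smoothness classes above contain all small $C^\beta$ perturbations of a disc, with $\beta=2$ in Theorem 4. The rates $n^{-\beta/(\beta+1)}$ are therefore minimax, by the lower bounds of Mammen and Tsybakov (1995).

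For comparison, we record an elementary limit on length penalties. It is analogous to the classical saturation of smoothers with nonnegative weights. Call an estimator *monotone* if increasing any $Y_i$ can only enlarge it. By submodularity, this includes the largest minimizing set in (2.1) for a length or graph cut penalty with any deterministic weight.

**Proposition 2 (Length penalties).** *Let $Q$ be uniform and let $F_{\rm in}\le F_{\rm out}$ pointwise. Every jointly measurable monotone estimator has expected error at least $cn^{-2/3}$ at some disc of radius $1/16$ or $1/8$ in $[0.1,0.9]^2$. Here $c>0$ is absolute.*

Thus, for $\beta>2$, the penalties in Theorems 2 and 3 outperform length by a power of $n$.

## 4 Concluding remarks

Nonconvex optimization is not needed for rate-optimal detection of piecewise smooth boundaries. The convex curvature relaxations already used in imaging attain minimax rates, although they are not exact. A relaxation of the same kind adapts to smoothness of any prescribed order.

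The results have limits. The class of Kim and Ohn also contains cusps, thin strips and boundaries with $\beta\le1$, which we do not cover. As in their theorem, the loss parameters are fixed, and our weights also require a lower bound on $\gamma$ and an upper bound on $A$. The linear program has polynomial size but is large. Theorems 3 and 4 concern continuum programs, and the accuracy of their usual grid discretizations is a separate question.

## Appendix A Proofs

Throughout, $n$ is large. Let $Q_n$ be the empirical measure of the $X_i$. Put $S_i=g_\star(X_i)W_i$, so that $|S_i|\le1$, and define
$$\mathbb G\psi=\mathsf E[S_1\psi(X_1)]-\frac1n\sum_iS_i\psi(X_i),\qquad \delta=\frac\gamma{18A}.$$
For deterministic $|\psi|\le8$ we have $Q\psi^2\le8A\|\psi\|_1$. Bernstein's inequality therefore gives, with probability at least $1-2e^{-t}$,
$$\max\{\mathbb G\psi,\ (Q_n-Q)\psi\}\le\delta\|\psi\|_1+Ct/n. \tag{A.1}$$

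### A.1 Proof of Proposition 1

There are at most $(n+1)^{2k+2}$ polynomial pieces. Given $m$ and $e$, membership in $\mathcal D_k$ is checked piece by piece. The cost of an arc is a constant plus terms that involve one piece or two consecutive pieces. The dictionary is therefore the set of source-to-sink paths in an acyclic graph with vertices $(m,e,j,\text{piece})$ and additive costs. By path decomposition, we may optimize over nonnegative flows in this graph, which has $n^{O(k)}$ edges.

A flow represents a compactly supported function exactly when, at each grid point, the arcs starting there and those ending there have equal total weight. That function is the weighted winding number. It is linear in the flow and constant on each of the $n^{O(k)}$ cells cut out by the pieces. Hence $0\le u\le1$ is a list of $n^{O(k)}$ linear constraints, and the objective is linear. ∎

### A.2 Proof of Theorem 1

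For an arc $a$, let $\operatorname{cr}_a(x,v)$ be the Brouwer degree at $x$ of the map
$$(s,t)\mapsto a(t)-sv,\qquad (s,t)\in[0,1]^2 .$$
Set it to zero when $x$ lies on the image of the boundary of the square. It is the signed number of crossings of $a$ with $[x,x+v]$. Put $c_\varepsilon=\langle|v_1|\rangle=4\varepsilon/(3\pi)$, so that $\alpha_n=4\delta c_\varepsilon$.

**Lemma 1.** *Every arc satisfies $|\operatorname{cr}_a|\le1$ and $\int\langle|\operatorname{cr}_a(x,v)|\rangle dx\le c_\varepsilon\operatorname{len}(a)$. Let $\pi$ represent $u$, and let $\bar\pi$ be the average of its translates over the disc of radius $1/n$. Then, for all $x$ and $v$,*
$$\bar u(x+v)-\bar u(x)=\int\operatorname{cr}_a(x,v)\,d\bar\pi(a). \tag{A.2}$$

*Proof.* An arc is a graph over an interval. By homotopy invariance, it suffices to prove the first bound for a polygonal graph in general position. The part of the segment lying over that interval is connected. Its crossings pass alternately from below to above and from above to below, so $|\operatorname{cr}_a|\le1$.

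The Jacobian of the map is $v\cdot\dot a^\perp$. The area formula gives $\int|\operatorname{cr}_a|\,dx\le\int_0^1|v\cdot\dot a^\perp|\,dt$, and averaging in $v$ proves the second bound. For a test function $\psi$, it also gives
$$\int\psi(x)\operatorname{cr}_a(x,v)\,dx=\int_0^1\!\!\int_0^1\psi(a(t)-sv)\,v\cdot\dot a(t)^\perp\,dt\,ds.$$
The $\pi$-integral of the right side is
$$\int_0^1\!\!\int\psi(y-sv)\,v\cdot dDu(y)\,ds=\int\psi(x)\{u(x+v)-u(x)\}\,dx.$$
Thus $u(x+v)-u(x)=\int\operatorname{cr}_a(x,v)\,d\pi$ for almost every $x$. Averaging over a disc of radius $1/n$ yields (A.2). ∎

**Lemma 2.** *Let $b(x,v)$ be deterministic and measurable with $|b|\le4$, and put $\phi_a(x)=\langle b(x,v)\operatorname{cr}_a(x,v)\rangle$. With probability at least $1-n^{-2}$, every arc in $[-1,2]^2$ satisfies*
$$\mathbb G\phi_a\le\delta\|\phi_a\|_1+C\Lambda(a).$$

*Proof. Labels.* Choose $m$ attaining $\Lambda(a)$, and put $h=m/n$. Since $m\le1/\varepsilon\le\sqrt n$, we have $h\le1/m$. Write a best polynomial approximation to $a$ on $J_j$ in the variable $mt-j\in[-1,1]$, and round its coefficients to $h\mathbb Z^2$. The resulting polynomial $p_j$ satisfies
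$$\sup_{J_j}|a-p_j|\le hr_j,\qquad r_j=\lceil d_j/h\rceil+k+1.$$
The Lipschitz condition gives $d_j\le1/m$, and so $hr_j\le C/m$. Call $(p_j,r_j)_{j<m}$ the *label* of $a$, and call $s=\sum_jr_j$ its *size*. Then
$$(s+\log n)/n\le C\Lambda(a). \tag{A.3}$$

*Counting.* For a given $s$, there are at most $2^s$ sequences $(r_j)$, and each determines $m$. There are at most $n^C$ choices of $p_1$. Integer shifts of the variable preserve the set of polynomials with coefficients in $h\mathbb Z^2$. Moreover, $|p_{j+1}-p_j|\le h(r_j+r_{j+1})$ on $J_j\cap J_{j+1}$. By equivalence of norms on polynomials, there are at most $\{C(r_j+r_{j+1})\}^{2k+2}$ choices of $p_{j+1}$ given $p_j$. Hence at most $n^Ce^{Cs}$ labels have size $s$.

*Envelopes.* Fix one arc $a'$ for each label that occurs. Any arc $a$ with that label satisfies $|a-a'|\le2hr_j$ on $J_j$. Let $U(v)$ be the union of the following closed sets:

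- the $2hr_j$-neighborhoods of $a'(J_j)$ and of $a'(J_j)-v$, for $j<m$;
- the $2hr_1$-neighborhood of $[a'(0)-v,a'(0)]$;
- the $2hr_{m-1}$-neighborhood of $[a'(1)-v,a'(1)]$.

For $|v|<\varepsilon$, each underlying curve has length at most $2/m$. Hence $\lambda(U(v))\le C\sum_jhr_j/m=Cs/n$.

During the linear homotopy from $a'$ to $a$, the image of the boundary of the square stays in $U(v)$. Therefore $\operatorname{cr}_a(x,v)=\operatorname{cr}_{a'}(x,v)$ for $x\notin U(v)$. It follows that
$$|\phi_a-\phi_{a'}|\le\psi:=8\langle\mathbf 1_{U(v)}\rangle,\qquad\|\psi\|_1\le Cs/n.$$

*Union bound.* Apply (A.1) to $\phi_{a'}$ and $\psi$ for every label, with $t=C'(s+\log n)$. For large $C'$, the failure probabilities sum to at most $n^{-2}$. Outside that event,
$$\mathbb G\phi_a\le\mathbb G\phi_{a'}+(Q+Q_n)\psi\le\delta\|\phi_a\|_1+C(s+\log n)/n.$$
Now use (A.3). ∎

*Proof of Theorem 1.* Put $f=|\bar u-u_\star|$, so that $\widehat{\mathcal E}(u)=n^{-1}\sum_iS_if(X_i)$. The integral of $f$ outside $\Omega$ is at most $C/n$. Assumption 1 therefore gives
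$$(\gamma/A)\|f\|_1\le\widehat{\mathcal E}(u)+\mathbb Gf+C/n. \tag{A.4}$$

*Step 1: decomposition.* Define
$$\chi(x,v)=\mathbf 1\{u_\star(x)=u_\star(x+v)\},\qquad G=\{x:\langle\chi(x,v)\rangle\ge1/4\}.$$
Let $w(x,v)=\chi(x,v)/\langle\chi(x,\cdot)\rangle$ for $x\in G$, and let $w=0$ otherwise. Then $0\le w\le4\chi$.

When $\chi(x,v)=1$, we have $f(x)-f(x+v)=g_\star(x)\{\bar u(x+v)-\bar u(x)\}$. Take $b=g_\star w$ in Lemma 2. By (A.2), for every $x$,
$$f(x)=\mathbf 1_{G^c}(x)f(x)+\langle w(x,v)f(x+v)\rangle+\int\phi_a(x)\,d\bar\pi(a).$$
Call these three terms $f_1,f_2,f_3$. None of the events used below depends on $u$ or $\pi$.

*Step 2: the first term.* If $x\notin G\cup\partial\Gamma_\star$, then for at least half of the vectors $v$, both $x+v$ and $x-v$ lie on the other side of the boundary. Thus $\lambda(G^c)\le2\Theta$. By (A.1), with probability at least $1-n^{-2}$,
$$\mathbb Gf_1\le(Q+Q_n)(G^c)\le C(\Theta+\log n/n).$$

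*Step 3: the second term.* We have $\mathbb Gf_2=\int f(y)\,\mathbb Gq_y\,dy$, where
$$q_y(x)=\frac{w(x,y-x)\,\mathbf 1(|y-x|<\varepsilon)}{\pi\varepsilon^2}.$$
This function satisfies $0\le q_y\le2\varepsilon^{-2}$ and $\|q_y\|_1\le4$. For $C_0$ large, Bernstein's inequality gives $\mathsf P(\mathbb Gq_y>\delta)\le e^{-cn\varepsilon^2}\le n^{-5}$.

Also $|\mathbb Gq_y|\le4n$, and $\mathbb Gq_y=0$ for $y\notin[-1,2]^2$. Hence $\mathsf E\int(\mathbb Gq_y-\delta)_+dy\le Cn^{-4}$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\mathbb Gf_2\le\delta\|f\|_1+1/n.$$

*Step 4: the third term.* Lemma 2 gives $\mathbb Gf_3\le\delta\int\|\phi_a\|_1d\bar\pi+C\int\Lambda\,d\pi$, since $\Lambda$ is translation invariant. Use $w\le4\chi$, write $\chi=1-(1-\chi)$, and apply Lemma 1. This yields
$$\frac14\int\|\phi_a\|_1\,d\bar\pi\le c_\varepsilon\operatorname{Len}(\pi)-\int\big\langle(1-\chi)\,|\bar u(x+v)-\bar u(x)|\big\rangle dx.$$
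When $\chi=0$, we have $|\bar u(x+v)-\bar u(x)|\ge1-f(x)-f(x+v)$. The last integral is therefore at least $\int\langle1-\chi\rangle dx-2\|f\|_1$.

Let $\nu(x,v)=\#(\partial\Gamma_\star\cap[x,x+v])$. The area formula gives $\int\langle\nu\rangle dx=c_\varepsilon\operatorname{Per}(\Gamma_\star)$. It also shows that, almost everywhere, $u_\star(x+v)-u_\star(x)$ is a sum of $\nu$ signs. So $\nu=1$ implies $\chi=0$, and consequently $\nu\le1-\chi+2(\nu-1)_+$. Hence
$$\int\langle1-\chi\rangle\,dx\ge c_\varepsilon\operatorname{Per}(\Gamma_\star)-2\Theta.$$
Combining these bounds,
$$\mathbb Gf_3\le\alpha_n\{\operatorname{Len}(\pi)-\operatorname{Per}(\Gamma_\star)\}+8\delta\Theta+8\delta\|f\|_1+C\int\Lambda\,d\pi.$$

Insert Steps 2–4 in (A.4) and use $9\delta=\gamma/(2A)$. This proves (3.1) with $\bar u$ on the left. Finally, $\|u-\bar u\|_1\le\operatorname{Len}(\pi)/n\le\int\Lambda\,d\pi$. ∎

### A.3 Auxiliary results

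**Lemma 3.** *Under Assumption 2, bounded total absolute curvature implies $\Theta\le C\varepsilon^2$. Under the assumptions of Theorem 2, $\Theta\le C(\varepsilon^2+\varepsilon^{2\min(\beta,2)-1})\le Cn^{-\beta/(\beta+1)}$.*

*Proof.* All boundary points on a segment of length at most $2\varepsilon$ lie in one piece of boundary of length $4r\varepsilon$. Choose $O(1/\varepsilon)$ pieces $c_l$ of length $8r\varepsilon$, with bounded overlap, so that each piece of length $4r\varepsilon$ lies in one of them.

On a given line, the midpoints of the segments that meet $c_l$ fill a set of length $O(\varepsilon)$. Every line that meets the chord of $c_l$ also meets $c_l$. Crofton's formula therefore gives
$$\Theta\le C\varepsilon\sum_l\int_{\rm lines}(\#(c_l\cap L)-1)_+\,dL\le C\varepsilon\sum_l\{\operatorname{len}(c_l)-\operatorname{chord}(c_l)\}\le C\varepsilon^2\sum_lo_l^2,$$
where $o_l\le2$ is the oscillation of the unit tangent on $c_l$.

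Bounded total curvature gives $\sum_lo_l\le C$. In the piecewise smooth case, boundedly many $c_l$ contain a corner, and the others have $o_l\le C\varepsilon^{\min(\beta,2)-1}$. The final inequality holds because $\min(\beta,2)-1/2>\beta/(\beta+1)$ for $\beta>1$. ∎

We use the following result of Smirnov (1994, Theorem A). For every compactly supported, divergence-free, finite vector measure $\sigma$ on $\mathbb R^d$, there is a finite measure $\Pi$ on unit-speed curves $c:[0,1]\to\mathbb R^d$ such that
$$\sigma=\int c_\#(\dot c\,dt)\,d\Pi(c),\qquad|\sigma|=\int c_\#(dt)\,d\Pi(c).$$
Here $c_\#$ denotes push-forward. These identities imply that $\dot c=(d\sigma/d|\sigma|)(c)$ almost everywhere.

**Lemma 4.** *Every lifting $(\mu,\omega)$ of $u$ yields a measure $\pi$ representing $u$, with $\operatorname{Len}(\pi)=\|\mu\|$ and $\|\pi\|\le\|\mu\|+\|\omega\|$. Its arcs have constant speed, and their tangent angles have variation at most one. If $\omega=K\mu$, their arclength parametrizations $x(s)$ have absolutely continuous derivatives, and every continuous vector field $H$ satisfies*
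$$\int\!\!\int|x''-H(x)|\,ds\,d\pi=\int|KN-H|\,d\mu. \tag{A.5}$$

*Proof.* By (2.2), the measure $\sigma=(T\mu,\omega)$, viewed as tangent to $\mathbb R^2\times S^1\subset\mathbb R^4$, is divergence-free. The curves $(x(t),\theta(t))$ in its decomposition lie in $\Omega\times S^1$ and satisfy $\dot x=|\dot x|T$ and $|\dot x|^2+\dot\theta^2=1$. Their projections, reparametrized at constant speed, are arcs because $\cos1>1/2$. Let $\pi$ be the image of $\Pi$.

Arclength along the projected curves, placed at the angle $\theta$, integrates to $\mu$. This gives the representation and $\operatorname{Len}(\pi)=\|\mu\|$. Also $\|\pi\|=\|\sigma\|\le\|\mu\|+\|\omega\|$.

If $\omega=K\mu$, then $ds/dt=(1+K^2)^{-1/2}>0$ almost everywhere. So $t$ is absolutely continuous in $s$, with $d\theta/ds=K$ and $x''=KN$. This gives (A.5). ∎

In the next three proofs, we choose a representation or lifting of $\hat u$ whose cost is within $1/n$ of $\mathcal P(\hat u)$, and absorb this $1/n$ in $\eta$. We compare $\hat u$ with a deterministic indicator $u_0$ of bounded perimeter. By (A.1), with probability at least $1-n^{-2}$,
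$$\widehat{\mathcal E}(u_0)\le Q_n|\bar u_0-u_\star|\le C(\|u_0-u_\star\|_1+\log n/n). \tag{A.6}$$
We work on the intersection of this event with that of Theorem 1.

### A.4 Proof of Theorem 2

For $a\in\mathcal D_k$, the distance $d_j(a,m)$ is a seminorm of the $2k+1$ nodes in $J_j$. It vanishes when all their differences of order $k+1$ vanish. By finite dimensionality and scaling, it is at most $C$ times the sum of the lengths of these differences. Thus $\Lambda\le C\operatorname{pen}$ on $\mathcal D_k$. Choose $C_2$ so that $C_1\Lambda\le C_2\operatorname{pen}$.

Theorem 1, the $\eta$-optimality of $\hat u$ and (A.6) then give
$$\frac\gamma{2A}\|\hat u-u_\star\|_1\le\mathcal P_k(u_0)-\alpha_n\operatorname{Per}(\Gamma_\star)+C\Big(\|u_0-u_\star\|_1+\Theta+\frac{\log n}n\Big)+\eta. \tag{A.7}$$

It remains to construct $u_0$. Subdivide the smooth pieces into boundedly many curves $c_l$, with lengths in $[c,1/2]$ and tangent angles oscillating by at most $0.1$. Parametrize each at constant speed on $[0,1]$. Its tangents lie within angle $\pi/4+0.1<\pi/3$ of one coordinate direction.

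Put $m=\lceil n^{1/(\beta+1)}\rceil$ and $h=m^{-\beta}+1/n$. Since $\beta>1$, we have $m\le1/\varepsilon$ and $mh\to0$. Round the points $c_l(i/(km))$ to $n^{-1}\mathbb Z^2$ by a fixed rule, and let $a_l$ be the resulting interpolant. Taylor's theorem and the stability of Lagrange interpolation give
$$\|a_l-c_l\|_\infty\le Ch,\qquad\|\dot a_l-\dot c_l\|_\infty\le Cmh,\qquad|\Delta^{k+1}P_i|\le Ch.$$
Hence $a_l\in\mathcal D_k$ and $\operatorname{pen}(a_l)\le C\{h+(m+\log n)/n\}$.

Common endpoints are rounded identically, so the displacements $a_l-c_l$ define a continuous map on $\partial\Gamma_\star$. By Assumption 2, its Euclidean Lipschitz constant is $O(mh)$. Extend it to a map $\Psi$ on $\mathbb R^2$ with Lipschitz constant $O(mh)<1$ and $\|\Psi\|_\infty\le Ch$. Then $\mathrm{id}+\Psi$ is an orientation-preserving bi-Lipschitz homeomorphism.

Let $u_0$ be the indicator of the image of $\Gamma_\star$. It belongs to $\mathcal U$ and is represented by unit masses at the $a_l$. It differs from $u_\star$ only within distance $Ch$ of $\partial\Gamma_\star$, so $\|u_0-u_\star\|_1\le Ch$. Moreover,
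$$\alpha_n\Big|\sum_l\operatorname{len}(a_l)-\operatorname{Per}(\Gamma_\star)\Big|\le C\varepsilon mh\le Ch.$$
By Lemma 3, the right side of (A.7) is at most $Cn^{-\beta/(\beta+1)}+\eta$.

For straight pieces, the same construction works with $m=2$ and $h=1/n$, and Lemma 3 gives $\Theta\le C\log n/n$. ∎

### A.5 Proof of Theorem 3

Use Theorem 1 with $k=3$. Put $m=\lceil n^{1/(\beta+1)}\rceil$ and $M=m^{4-\beta}$, so that $\rho_0\le\rho M\le4\rho_0$. Constants $C$ in Steps 1 and 2 do not depend on $\alpha$ or $\rho_0$.

*Step 1: a smooth competitor.* Convolve $\varphi$ at scale $1/m$ with a smooth, compactly supported kernel of integral one whose moments of orders one to three vanish. The result $\varphi_0$ satisfies
$$\|\varphi_0-\varphi\|_\infty\le Cm^{-\beta},\qquad\|\nabla\varphi_0-\nabla\varphi\|_\infty\le C/m.$$
Its derivatives up to order two are bounded by $C$, and those of orders three and four by $CM$.

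Let $\Gamma_0=\{\varphi_0\ge0\}$ and $u_0=\mathbf 1_{\Gamma_0}$. By the nondegeneracy of $\varphi$, the set $\Gamma_0\triangle\Gamma_\star$ lies within $Cm^{-\beta}$ of $\partial\Gamma_\star$. Hence $u_0\in\mathcal U$ and $\|u_0-u_\star\|_1\le Cm^{-\beta}$.

Take a smooth cutoff $0\le\zeta\le1$ that equals one near zero and is supported in $[-1/(4r),1/(4r)]$. Where $\zeta(\varphi_0)\ne0$, we have $|\nabla\varphi_0|\ge1/(2r)$. Define
$$V=\zeta(\varphi_0)\frac{\nabla\varphi_0}{|\nabla\varphi_0|},\qquad H=-(\operatorname{div}V)V.$$
On $\partial\Gamma_0$, these are the inner unit normal and the curvature vector. Differentiation gives
$$|V|\le1,\qquad|DV|+|H|\le C,\qquad|DH|+|D^2H|\le CM.$$
By the divergence theorem,
$$\operatorname{Per}(\Gamma_0)-\operatorname{Per}(\Gamma_\star)\le\int(u_\star-u_0)\operatorname{div}V\le Cm^{-\beta}. \tag{A.8}$$

*Step 2: calibration.* Let $(\mu,K\mu)$ be a lifting of some $u\in\mathcal U$, and put $\mathcal X=\int|KN-H|^2d\mu$. Taking $\Phi=H(x)\cdot T$ in (2.2) gives $\int KH\cdot N\,d\mu=-\int T\cdot DH\,T\,d\mu$. Completing the square, we obtain
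$$\int(\alpha+\rho K^2)\,d\mu=\alpha_n\|\mu\|+\rho\mathcal X+\int F(x,N)\,d\mu,$$
where
$$F(x,p)=(\alpha-\alpha_n-\rho|H|^2)|p|-2\rho\,\frac{p^\perp\cdot DH\,p^\perp}{|p|}.$$

We may assume that $\alpha_n\le\alpha/2$. On the unit circle, $F$ differs from $\alpha-\alpha_n$ by at most $C\rho_0$ in $C^2$ norm with respect to the angle. If $\rho_0\le c\alpha$ with $c$ small, then $F>0$ and $F+\partial_\theta^2F>0$ there. So the one-homogeneous function $F(x,\cdot)$ is nonnegative and convex.

Define the Cahn–Hoffman field $z(x)=\zeta(\varphi_0)\nabla_pF(x,\nabla\varphi_0)$. Convexity and Euler's identity give $z(x)\cdot p\le F(x,p)$ for all $p$, with equality when $x\in\partial\Gamma_0$ and $p=V(x)$. Step 1 gives $|\operatorname{div}z|\le C(\alpha+\rho M)\le C\alpha$. By (2.2),
$$\int(\alpha+\rho K^2)\,d\mu\ge\alpha_n\|\mu\|+\rho\mathcal X-\int u\operatorname{div}z.$$
The natural lifting of $u_0$ gives equality here, with $\mathcal X=0$ and mass $\operatorname{Per}(\Gamma_0)$. Subtracting and using (A.8),
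$$\int(\alpha+\rho K^2)\,d\mu-\mathcal P_{\rm el}(u_0)\ge\alpha_n\{\|\mu\|-\operatorname{Per}(\Gamma_\star)\}+\rho\mathcal X-C\alpha\|u-u_\star\|_1-Cm^{-\beta}. \tag{A.9}$$
Decrease $c$ so that $C\alpha\le\gamma/(4A)$ in this inequality.

*Step 3: the excess $\mathcal X$ controls complexity.* Now take the chosen lifting of $\hat u$, and let $\pi$ be given by Lemma 4. Write one of its arcs in arclength as $x''=H(x)+\varrho$. A window $J_j$ corresponds to an arclength interval $I$ of length at most $2/m$. Put $R=\int_I|\varrho|$, and let $y(s)$ be the tangent line at the left end of $I$.

On $I$ we have $|x-y|\le C(m^{-2}+R/m)$. The bounds on $DH$ and $D^2H$ then show that $H(x(s))$ is within $CM(m^{-2}+R/m)$ of an affine function of $s$. Integrating twice, we find a cubic whose distance from $x$ on $I$ is at most
$$Cm^{-2}M(m^{-2}+R/m)+CR/m\le C(m^{-\beta}+R/m).$$
The last inequality uses $\beta\ge2$. Summing over the windows gives
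$$\Lambda(a)\le C\Big(m^{-\beta}+m^{-2}\int|\varrho|\,ds\Big).$$

Since $H$ is bounded, $\|\pi\|\le C\|\mu\|+\int|KN-H|\,d\mu$. By (A.5) and Young's inequality,
$$C_1\int\Lambda\,d\pi\le Cm^{-\beta}\|\mu\|+Cm^{-2}\int|KN-H|\,d\mu\le\rho\mathcal X+C\Big(m^{-\beta}+\frac{m^{-4}}\rho\Big)\|\mu\|.$$
Here $m^{-4}/\rho\le m^{-\beta}/\rho_0$. Comparing $\hat u$ with $u=0$ gives $\alpha\|\mu\|\le3$. Therefore
$$C_1\int\Lambda\,d\pi\le\rho\mathcal X+Cm^{-\beta}. \tag{A.10}$$

*Step 4: conclusion.* By $\eta$-optimality, the left side of (A.9) is at most $\widehat{\mathcal E}(u_0)-\widehat{\mathcal E}(\hat u)+\eta$. Combine this with (3.1) and (A.10). The excess length and the term $\rho\mathcal X$ both cancel, leaving
$$\frac\gamma{4A}\|\hat u-u_\star\|_1\le\widehat{\mathcal E}(u_0)+C\Big(m^{-\beta}+\Theta+\frac{\log n}n\Big)+\eta.$$
The curvature of $\partial\Gamma_\star$ is bounded, so Lemma 3 and (A.6) finish the proof. ∎

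### A.6 Proof of Theorem 4

Take $k=1$ and $m=\lceil n^{1/3}\rceil$, and let $\pi$ be given by Lemma 4. Each of its arcs has $\operatorname{Var}(\dot a)\le1$, where $\operatorname{Var}$ denotes total variation, and $d_j\le(2/m)\operatorname{Var}(\dot a;J_j)$. Hence $\Lambda(a)\le Cn^{-2/3}$. For large $C_3$, it follows that
$$C_1\int\Lambda\,d\pi\le\rho(\|\mu\|+\|\omega\|).$$

Lift $\partial\Gamma_\star$ by its tangent angle, filling each jump with a path in the $\theta$ direction. This shows that $\mathcal P_{\rm ac}(u_\star)\le\alpha_n\operatorname{Per}(\Gamma_\star)+2\rho r$. Theorem 1 and comparison with $u_0=u_\star$ now give
$$\frac\gamma{2A}\|\hat u-u_\star\|_1\le\widehat{\mathcal E}(u_\star)+2\rho r+C_1\Big(\Theta+\frac{\log n}n\Big)+\eta.$$
Apply (A.6) and Lemma 3. ∎

### A.7 Proof of Proposition 2

Let $h=n^{-2/3}/64$. Take $x\in[3/8,5/8]^2$, a unit vector $e$ and $0<t<h$. Let $B_1$ be the disc of radius $1/16$ centered at $x-(1/16-t)e$. Let $B_2$ be the disc of radius $1/8$ centered at $x-(1/8+t)e$. Then $x\in B_1\setminus B_2$.

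The section of $B_1\setminus B_2$ parallel to $e$, at distance $s$ from $x$, has length at most $(2t-4s^2)_+$. Hence $n\lambda(B_1\setminus B_2)\le3nh^{3/2}<1/2$.

Couple the two experiments using the same locations and the same intensity quantiles. If no location falls in $B_1\setminus B_2$, each intensity under $B_1$ is at most the corresponding intensity under $B_2$. Monotonicity gives
$$\mathsf P_{B_1}(x\notin\widehat\Gamma)+\mathsf P_{B_2}(x\in\widehat\Gamma)\ge1/2.$$

Integrate over $(x,e,t)$; the right side becomes $\pi h/16$. In each term on the left, replace $x$ by the center of the disc as integration variable. For a fixed center, $(e,t)$ are polar coordinates for $x$, with Jacobian at least $1/32$. The left side is therefore at most $64$ times the supremum of the expected error over these discs. ∎
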